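\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sm}{\mathcal{S}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Relative Smoothing]{Smoothing of Relatively Lipschitz Continuous Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Universal Bregman methods treat a relatively Lipschitz continuous convex function as a relatively smooth one, with constant of order $M^2/\varepsilon$ and error $\varepsilon$. In this paper we ask whether the function is actually $\varepsilon$-close to such a smooth convex function. For separable prox-functions with monotone or quasiconvex second derivative, we determine the best dimension-free constant within a factor of $64$. It is finite exactly when the Bregman divergence is equivalent to a jointly convex one. For the Burg entropy every smoothing procedure loses a factor of order at least $\sqrt n$ on some polytope in $\R^n$. For prox-functions that are polynomials in the Euclidean norm, the loss is bounded on the whole space and logarithmic on subsets of a ball. We also find the order of the loss for the $p$-norm prox-function, and show that for general prox-functions it is unbounded already in the plane.
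\end{abstract}

\maketitle

\section{Introduction}

Relative smoothness \cite{BBT,LFN} and relative Lipschitz continuity \cite{Lu} extend gradient-type methods to problems whose natural geometry is given by a Bregman divergence. Stonyakin, Alkousa, Titov, Savchuk and Gasnikov \cite{Source} united the two conditions in the class of $(\alpha,L,\delta)$-relatively smooth functions. Their universal methods rest on the fact that an $M$-relatively Lipschitz continuous function is $(1,2M^2/\varepsilon,\varepsilon/2)$-relatively smooth for every $\varepsilon>0$.

In the Euclidean case such an inexact smoothness inequality \cite{DGN} has a simple explanation. Every $M$-Lipschitz convex function lies within $\varepsilon$ of a convex function with $M^2/(2\varepsilon)$-Lipschitz gradient, its Moreau envelope \cite{Moreau}. In this paper we ask whether the same explanation is valid in the relative setting. \emph{Can the error $\delta$ be removed by a small change of the function, or is the class of \cite{Source} essentially larger than the class of perturbed relatively smooth functions?}

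Smoothing with respect to a norm is well studied \cite{Nesterov,BT}, and the optimal Euclidean smoothings of sublinear functions were recently described in \cite{SG}. Every convex function on $\R^n$ is a uniform limit of smooth convex functions \cite{Azagra}, but this gives no bound relative to a prescribed prox-function. The closest results concern the right Bregman--Moreau envelope \cite{BCN,BDL}, which is convex and relatively smooth when the divergence is jointly convex. Aguirre and Ostrovskii \cite{AO} recently used it to smooth maxima of affine functions relative to the entropy. Joint convexity is restrictive \cite{BB}: it fails for the Burg entropy and for the polynomial prox-functions of \cite{Lu,Source}. To our knowledge, it was not known whether it is a limitation of this particular envelope or of every smoothing procedure.

Sect.~\ref{basic} defines the smoothing constant, which measures the loss in comparison with the Euclidean case. Separable prox-functions are treated in Sect.~\ref{sep}, polynomial ones in Sect.~\ref{poly}, and two further unconstrained settings in Sect.~\ref{unc}. The proofs of the theorems are collected in the appendices.

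Our main results are the following.
\begin{itemize}
\item For $d(x)=\sum_i\varphi(x_i)$ with quasiconvex $\varphi''$, the dimension-free smoothing constant lies between $\kappa/64$ and $\kappa$. Here $\kappa$ is the largest ratio of the concave majorant of $1/\varphi''$ to $1/\varphi''$. Thus it is optimal, up to a constant factor, to pass to a jointly convex divergence and take its envelope.
\item For polynomials in the Euclidean norm we give a different construction, which needs no joint convexity. Its loss on $\R^n$ depends only on the degree. On subsets of a ball its loss is logarithmic in the radius, and we prove a matching lower bound.
\item For the $p$-norm prox-function on $\R^n$, $1<p\le2$, the loss is of order $n^{2/p-1}$. For general smooth strongly convex prox-functions it admits no bound in terms of the dimension.
\end{itemize}

\section{Basic definitions and notation}\label{basic}

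Let $Q\subset\R^n$ be closed and convex. Let the prox-function $d$ be convex and continuously differentiable on an open convex set containing $Q$, and put
$$
V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle .
$$
We write $\|\cdot\|$ for the Euclidean norm and $s_+=\max\{s,0\}$.

As in \cite{Zhou,Source}, a convex function $f:Q\to\R$ is \emph{$M$-relatively Lipschitz continuous} if at each $x\in Q$ it has a subgradient $\nabla f(x)$ with
\begin{equation}\label{RL}
\langle\nabla f(x),x-y\rangle\le M\sqrt{2V(y,x)}\quad\forall y\in Q.
\end{equation}
Let $\Sm_L(Q)$ be the set of functions $g:Q\to\R$ such that both $g$ and $Ld-g$ are convex. For differentiable convex $g$ this is the usual $L$-relative smoothness. All the approximations constructed below are differentiable near $Q$.

\begin{definition}
The \emph{smoothing constant} $K(d,Q)\in[0,\infty]$ is the infimum of the numbers $K$ with the following property. For all $M,L>0$ and every $M$-relatively Lipschitz continuous $f$, there is $g\in\Sm_L(Q)$ such that
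$$
0\le f-g\le K\,\frac{M^2}{2L}\quad\text{on }Q.
$$
\end{definition}

The Moreau envelope gives $K\le1$ for $d=\frac12\|\cdot\|^2$. The requirement $g\le f$ is only a normalization, since constants may be added to $g$.

Condition \eqref{RL} immediately bounds $f(y)-f(x)$ by $M\sqrt{2V(x,y)}$, as noted in \cite{Zhou,Source}. We also need this bound for the opposite difference.

\begin{lemma}\label{two}
If $f$ is $M$-relatively Lipschitz continuous, then
$$
|f(x)-f(y)|\le M\sqrt{2V(x,y)}\quad\forall x,y\in Q.
$$
\end{lemma}

\begin{proof}
Put $x_t=y+t(x-y)$ and $D(t)=d(x_t)$. Then
$$
\frac{V(y,x_t)}{t^2}=\frac{D(0)-D(t)+tD'(t)}{t^2}=\Big(\frac{D(t)-D(0)}{t}\Big)',
$$
so $\int_0^1t^{-2}V(y,x_t)\,dt=V(x,y)$. The function $t\mapsto f(x_t)$ is convex and subdifferentiable on $[0,1]$, hence absolutely continuous. By \eqref{RL} and the Cauchy--Schwarz inequality,
$$
f(x)-f(y)=\int_0^1\frac{\langle\nabla f(x_t),x_t-y\rangle}{t}\,dt\le M\int_0^1\frac{\sqrt{2V(y,x_t)}}{t}\,dt\le M\sqrt{2V(x,y)}.
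$$
Finally, $f(y)-f(x)\le\langle\nabla f(y),y-x\rangle\le M\sqrt{2V(x,y)}$.
\end{proof}

\begin{remark}\label{rem}
Lemma \ref{two} and \eqref{RL} give, for every $L>0$,
$$
f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le2M\sqrt{2V(y,x)}\le LV(y,x)+\frac{2M^2}{L}.
$$
In the terminology of \cite{Source}, $f$ is $(0,L,2M^2/L)$-relatively smooth, so the reversed divergence used there is not needed. Now suppose that, for all $L$ and $\delta$, every $(0,L,\delta)$-relatively smooth function is within $C\delta$ of a member of $\Sm_{CL}(Q)$. Then $K(d,Q)\le8C^2$. Hence lower bounds on $K$ answer the question of the introduction.
\end{remark}

Our lower bounds use two properties of the error $\rho=f-g$, where $g\in\Sm_L(Q)$. First, $\rho$ is concave on every segment on which $f$ is affine. Second, with the notation $\Delta_hF(x)=\frac12\big(F(x+h)+F(x-h)\big)-F(x)$,
\begin{equation}\label{second}
\Delta_h\rho(x)\ge\Delta_hf(x)-L\Delta_hd(x)\quad\text{whenever }x\pm h\in Q.
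\end{equation}
If for some $f$ and $L$ the inequalities $0\le\rho\le\varepsilon$ force $\varepsilon\ge\varepsilon_0$, then $K(d,Q)\ge2L\varepsilon_0/M^2$.

\section{Optimal Smoothing for Separable Prox-Functions}\label{sep}

In this section $I$ is an open interval, $\varphi\in C^2(I)$, $\varphi''>0$, and $d(x)=\sum_{i=1}^n\varphi(x_i)$. Let
$$
K_n(\varphi)=\sup_{Q\subset I^n}K(d,Q),\qquad K(\varphi)=\sup_nK_n(\varphi),
$$
where $Q$ runs over closed convex sets. Put $w=1/\varphi''$, let $\widehat w$ be the least concave majorant of $w$ on $I$ (possibly $+\infty$), and define
$$
\kappa(\varphi)=\sup_{x\in I}\frac{\widehat w(x)}{w(x)}\in[1,\infty].
$$
Bauschke and Borwein \cite{BB} characterized joint convexity of $V$ by concavity of $w$, which is the case $\kappa(\varphi)=1$.

\begin{theorem}\label{main}
We always have $K(\varphi)\le\kappa(\varphi)$. If $\varphi''$ is quasiconvex (in particular, if it is monotone), then
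$$
\frac{\kappa(\varphi)}{64}\le K(\varphi)\le\kappa(\varphi).
$$
In this case $K(\varphi)$ is finite if and only if some $\psi\in C^2(I)$ has a jointly convex Bregman divergence and $\psi''/\varphi''$ lies between two positive constants.
\end{theorem}

\begin{proof}
See Appendix A.
\end{proof}

The lower bound follows from an estimate in a fixed dimension, which does not assume quasiconvexity.

\begin{theorem}\label{lower}
Let $a\ne b$ be points of $I$, $t\in(0,1]$, $\omega(z)=w(a+z(b-a))$ and $\omega_0=\max_{[0,t]}\omega$. Suppose that
\begin{equation}\label{chord}
\omega(z)\le z\,\omega(1)\quad\forall z\in[t,1].
\end{equation}
Then for every $N\ge1$
$$
K_{2N}(\varphi)\ge\frac{N\,t\,\omega(1)}{32\,\big(N\omega_0+4\omega(1)\big)}.
$$
The bound remains valid if only polytopes $Q$ and piecewise linear functions $f$ are admitted.
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

\begin{example}
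Let $I=(0,\infty)$ and $\varphi''(x)=x^{-r}$.

1) If $0\le r\le1$, then $w$ is concave and $K(\varphi)\le1$. This range extends from the Euclidean prox-function to the Shannon entropy.

2) If $r>1$ and $N\ge2$, take $b=1$, $t=N^{-1/r}$ and let $a\to0$. Then $\omega_0=\omega(t)\to1/N<t$, so \eqref{chord} holds for small $a$ by convexity of $\omega$. Hence
$$
K_{2N}(\varphi)\ge N^{1-1/r}/160.
$$
For the Burg entropy $\varphi(x)=-\ln x$ this is $\sqrt N/160$. Restriction to diagonal matrices gives the same bound for $-\ln\det X$ on matrices of order $2N$.

3) If $r<0$, take $a=1$, $t=1/2$ and let $b\to0$. Then $\omega$ is convex, $\omega_0\le2^{-r}$ and $\omega(1)\to\infty$. Hence $K_{2N}(\varphi)\ge N/256$. This applies to $d(x)=\sum_ix_i^p$ for every $p>2$.
\end{example}

\begin{example}
For the Burg entropy on $I=(1,R)$ we have $\widehat w(x)=(R+1)x-R$ and $\kappa=(R+1)^2/(4R)$. So the dimension-free loss is of order $R$, the square root of the condition number of $d$.
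\end{example}

\section{Optimal Smoothing for Polynomial Prox-Functions}\label{poly}

We turn to the prox-functions of \cite{Lu},
\begin{equation}\label{dpoly}
d(x)=\sum_{i=0}^m\frac{a_i}{i+2}\|x\|^{i+2},\qquad P(r)=\sum_{i=0}^ma_ir^i,
\end{equation}
where $m\ge1$, $a_0>0$ and $a_i\ge0$. The case $m=2$ is used in \cite{Lu,Source} for the intersection of ellipsoids problem and the support vector machine. Their divergences are in general not jointly convex, and yet the loss is small.

\begin{theorem}\label{thpoly}
There are constants $c_m,C_m>0$, depending only on $m$, such that the prox-function \eqref{dpoly} satisfies $K(d,\R^n)\le C_m$ for all $n$. Moreover, for every $R>0$,
$$
c_m\Big(1+\log_2\frac{P(R)}{a_0}\Big)\le\sup_{n,Q}K(d,Q)\le C_m\Big(1+\log_2\frac{P(R)}{a_0}\Big),
$$
where $Q$ runs over the closed convex subsets of $\{x\in\R^n:\|x\|\le R\}$.
\end{theorem}

\begin{proof}
See Appendix C.
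\end{proof}

\begin{remark}
Comparing $d$ with $\frac{a_0}{2}\|x\|^2$ and taking the Moreau envelope gives only the factor $(m+1)P(R)/a_0$, and no bound on $\R^n$. The theorem replaces this factor by its logarithm, and by a constant in the unconstrained case.
\end{remark}

\section{Lower Bounds for Unconstrained Problems}\label{unc}

The lower bounds above use specially chosen feasible sets. The next two theorems show that a large loss also occurs on the whole space.

\begin{theorem}\label{thp}
Let $1<p\le2$, let $n$ be even, and let $d(x)=\frac1{2(p-1)}\|x\|_p^2$. Then
$$
\frac12\,n^{2/p-1}\le K(d,\R^n)\le\frac1{p-1}\,n^{2/p-1}.
$$
\end{theorem}

\begin{proof}
See Appendix D.
\end{proof}

\begin{remark}
The choice $p=1+1/\ln n$ is a common substitute for the entropy in Mirror Descent. Its smoothing constant is at least $n/(2e^2)$, while that of the entropy is at most $1$.
\end{remark}

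\begin{theorem}\label{plane}
For every $A>0$ there is a strongly convex function $d\in C^\infty(\R^2)$ with $K(d,\R^2)\ge A$.
\end{theorem}

\begin{proof}
See Appendix E.
\end{proof}

\section*{Conclusions}

We have shown that the error term in $(\alpha,L,\delta)$-relative smoothness cannot in general be absorbed into the function. The guarantees of \cite{Source} therefore cover functions that are far, on the scale of $\delta$, from all relatively smooth convex functions with a comparable constant. For separable prox-functions with quasiconvex $\varphi''$, the obstruction to dimension-free smoothing is precisely the distance from joint convexity.

Some questions remain open. We have not determined $K(\varphi)$ without quasiconvexity, or the exact growth of $K_n(\varphi)$ for the Burg entropy. The polytopes in Theorem \ref{lower} are thin and depend on $L$, so a particular set such as the simplex may behave better.

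\section*{Appendix A. The proof of Theorem \ref{main}}

\begin{proof}
1) Let $\kappa=\kappa(\varphi)<\infty$. Choose $\psi$ with $\psi''=1/\widehat w$, so that $\varphi''/\kappa\le\psi''\le\varphi''$. The divergence of $\widetilde d(x)=\sum_i\psi(x_i)$ is
$$
\widetilde V(x,y)=\sum_i\int_0^1\frac{(1-s)(x_i-y_i)^2}{\widehat w(y_i+s(x_i-y_i))}\,ds\ge\frac{V(x,y)}{\kappa}.
$$
It is jointly convex, since $\widehat w$ is concave and $u^2/v$ is convex and nonincreasing in $v>0$. Consider the right envelope \cite{BCN,BDL}
$$
g(x)=\inf_{y\in Q}\{f(y)+L\widetilde V(x,y)\},\quad x\in I^n.
$$
It is convex by partial minimization, and $g\le f$ on $Q$. By Lemma \ref{two},
$$
f(x)-f(y)\le\frac L\kappa V(x,y)+\frac{\kappa M^2}{2L}\quad\forall x,y\in Q,
$$
so $g\ge f-\kappa M^2/(2L)$ on $Q$. In particular, the convex function $g<+\infty$ is finite on the open set $I^n$. The function $L\widetilde d-g$ is a supremum of affine functions, and $d-\widetilde d$ is convex. Thus $g$ and $Ld-g$ are convex on $I^n$, which also makes $g$ differentiable. This proves $K(\varphi)\le\kappa$.

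2) Apply Theorem \ref{lower} with $t=1$, and let $N\to\infty$ and $a\to b$. We obtain $K(\varphi)\ge1/32$, which proves the lower bound if $\kappa(\varphi)\le2$.

Now let $2<\kappa'<\kappa(\varphi)$. In one dimension the concave majorant is the supremum of the chords. So there are $a,b\in I$ and $\lambda\in[0,1]$ such that $c=(1-\lambda)a+\lambda b$ satisfies
$$
(1-\lambda)w(a)+\lambda w(b)>\kappa'w(c).
$$
By symmetry we may assume $\lambda w(b)>\kappa'w(c)/2>w(c)$. Then $c$ lies strictly between $a$ and $b$. Since $w$ is quasiconcave and $w(b)>w(c)$, we have $w\le w(c)$ between $a$ and $c$.

Let $b'$ maximize $w(x)/|x-a|$ on the segment joining $c$ and $b$, and put $t=|c-a|/|b'-a|$. The triple $(a,b',t)$ satisfies \eqref{chord}, with $\omega_0=w(c)$ and $t\,w(b')\ge\lambda w(b)$. Theorem \ref{lower} with $N\to\infty$ gives
$$
K(\varphi)\ge\frac{t\,w(b')}{32\,w(c)}\ge\frac{\kappa'}{64}.
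$$
It remains to let $\kappa'\to\kappa(\varphi)$.

3) If $K(\varphi)<\infty$, then $\kappa(\varphi)<\infty$, and step 1 provides $\psi$. Conversely, the argument of step 1 applies, after rescaling, to any $\psi$ as in the statement.
\end{proof}

\section*{Appendix B. The proof of Theorem \ref{lower}}

\begin{proof}
1) Put $\theta=t/4$, $\beta=b-a$ and $S=N\omega_0+4\omega(1)$. For a small $\sigma>0$ introduce affine coordinates $(z_i,u_i)_{i=1}^N$ in $\R^{2N}$ by
$$
x_{2i-1}=a+\beta z_i+\sigma u_i,\qquad x_{2i}=a+\beta z_i-\sigma u_i,
$$
and define
$$
Q=\Big\{x:\ |u_i|\le z_i\le1\ \ \forall i,\ \ \sum_i(|u_i|-\theta)_+\le1\Big\},\qquad
f(x)=\sigma\sum_i\Big(|u_i|-\frac{z_i}2\Big)_+.
$$
For $x\in Q$ let $A=\{i:|u_i|\ge z_i/2\}$. The other terms of $f$ vanish near $x$. If $i\in A$ and $z_i>t$, then $|u_i|-\theta\ge z_i/4$, so these $z_i$ sum to at most $4$. By \eqref{chord},
\begin{equation}\label{budget}
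\sum_{i\in A}\omega(z_i)\le S.\tag{B.1}
\end{equation}

2) We show that \eqref{RL} holds with $M^2=S$ for all small $\sigma$. Fix a compact interval $J\subset I$ containing $a$ and $b$ in its interior. Choose $\mu,r>0$ such that $\varphi''\ge\mu$ on $J$, and $\varphi''(s)\ge\frac34\varphi''(s')$ whenever $s,s'\in J$ and $|s-s'|\le2r$. Let $\sigma\le\min\{r,|\beta|\}$ be so small that $Q\subset J^{2N}$.

Let $x,x'\in Q$ and $q_i=\beta^2(z_i-z_i')^2+\sigma^2(u_i-u_i')^2$. Regard $f$ as a function on $\R^{2N}$. Each of its subgradients at $x$ satisfies
\begin{equation}\label{sub}
|\langle\nabla f(x),x-x'\rangle|\le\sigma\sum_{i\in A}\Big(|u_i-u_i'|+\frac{|z_i-z_i'|}2\Big)\le\sum_{i\in A}\sqrt{\tfrac54q_i}.\tag{B.2}
\end{equation}

Suppose that $\|x-x'\|_\infty\le r$. On the segment $[x,x']$ the coordinates with indices $2i-1$ and $2i$ stay within $2r$ of $a+\beta z_i$. The squares of their increments sum to $2q_i$. Hence $2V(x',x)\ge\frac32\sum_iq_i/\omega(z_i)$. By \eqref{budget}, \eqref{sub} and the Cauchy--Schwarz inequality,
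$$
\langle\nabla f(x),x-x'\rangle^2\le\frac54S\sum_i\frac{q_i}{\omega(z_i)}\le S\cdot2V(x',x).
$$
If $\|x-x'\|_\infty>r$, then $2V(x',x)\ge\mu r^2$, while the middle term of \eqref{sub} is at most $\frac52N\sigma$. So \eqref{RL} holds as soon as $\frac52N\sigma\le r\sqrt{S\mu}$.

3) Put $D_\sigma=\varphi(b+\sigma)+\varphi(b-\sigma)-2\varphi(b)$ and $L=\sigma/(4D_\sigma)$. Let $g\in\Sm_L(Q)$, and suppose that $\rho=f-g$ satisfies $0\le\rho\le\varepsilon$.

Take independent random variables $\xi_i\in\{0,1\}$ with mean $\theta$ and $\zeta_i\in\{-1,1\}$ with mean $0$. For $k=0,\dots,N$ let $X_k$ be the point with
$$
(z_i,u_i)=(\xi_i,0)\ \text{ for }i\le k,\qquad(z_i,u_i)=(\theta,\zeta_i\theta)\ \text{ for }i>k.
$$
For $k\ge1$ let $Y_k$ be obtained from $X_k$ by changing the $k$-th pair to $(\xi_k,\zeta_k\xi_k)$. All these points lie in $Q$, since at most one $|u_i|$ exceeds $\theta$.

The point $X_{k-1}$ is the average of $Y_k$ over $\xi_k$. The function $f$ is affine as the $k$-th pair moves from $(0,0)$ to $(1,\zeta_k)$. Thus $\rho$ is concave on this segment, and
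$$
\E\rho(X_{k-1})\ge\E\rho(Y_k).
$$
If $\xi_k=0$, then $Y_k=X_k$. If $\xi_k=1$, then $Y_k=X_k+\zeta_kh$ with $h=\sigma(e_{2k-1}-e_{2k})$, and we have $\Delta_hf(X_k)=\sigma/2$ and $\Delta_hd(X_k)=D_\sigma$. As $X_k$ does not depend on $\zeta_k$, inequality \eqref{second} gives
$$
\E\rho(Y_k)-\E\rho(X_k)\ge\theta\Big(\frac\sigma2-LD_\sigma\Big)=\frac{\theta\sigma}4.
$$
Summing over $k$, we get $\varepsilon\ge\E\rho(X_0)-\E\rho(X_N)\ge N\theta\sigma/4$. Therefore
$$
K(d,Q)\ge\frac{2L}{S}\cdot\frac{N\theta\sigma}4=\frac{Nt}{32S}\cdot\frac{\sigma^2}{D_\sigma}.
$$
Since $\sigma^2/D_\sigma\to\omega(1)$ as $\sigma\to0$, the theorem follows.
\end{proof}

\section*{Appendix C. The proof of Theorem \ref{thpoly}}

\begin{proof}
We use the inequality $P(\lambda r)\le\lambda^mP(r)$ for $\lambda\ge1$, and the bounds
\begin{equation}\label{hess}
P(\|x\|)\,\mathrm{Id}\preceq\nabla^2d(x)\preceq(m+1)P(\|x\|)\,\mathrm{Id},\qquad2V(y,x)\ge P(\|x\|)\|y-x\|^2.\tag{C.1}
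\end{equation}
The Hessian bounds follow by differentiation. The last bound is from \cite[Sect.~5.1]{Lu}. Term by term, it is the inequality $2\|y\|^{i+2}+i\|x\|^{i+2}\ge(i+2)\|x\|^i\|y\|^2$.

Put $G(r)=M\sqrt{(m+1)P(r)}$ and $s_j=2^jG(0)$. Letting $y$ tend to $x$ along a segment in \eqref{RL}, we obtain
\begin{equation}\label{slope}
\langle\nabla f(x),x-y\rangle\le G(\|x\|)\|x-y\|\quad\forall x,y\in Q.\tag{C.2}
\end{equation}

1) We first glue functions with different Lipschitz constants. The idea of gluing shifted convex approximations by a smoothed maximum appears, in qualitative form, in \cite{Azagra}.

Fix $\eta>0$. Let $f_j$ be convex and $s_j$-Lipschitz on $\R^n$, where $j$ runs over a set of nonnegative integers containing $0$. Assume that $F=\sup_jf_j$ is finite. For $k\le\infty$ put
$$
g_k(x)=\inf_{(y_j)}\Big\{\sup_{j\le k}f_j(y_j)+\sum_{j\le k}\frac{s_j^2}{2\eta}\|x-y_j\|^2\Big\},\qquad g=g_\infty.
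$$
These functions are convex, and $g_k\le g\le F$. Keeping one index $j$ gives $g\ge f_j-\eta/2$, so $g\ge F-\eta/2$. For finite $k$ the function $\frac{2s_k^2}{3\eta}\|x\|^2-g_k$ is a supremum of convex functions, because $\sum_{j\le k}s_j^2\le\frac43s_k^2$.

We claim that $g=g_k$ on
$$
U_k=\{x:\ f_j(x)\le F(x)-2\eta\ \ \forall j>k\}.
$$
Let $x\in U_k$, and choose $i\le k$ with $f_i(x)=F(x)$. Let $(y_j)$ attain the infimum defining $g_k(x)$, and put $\tau=s_i\|x-y_i\|$. Then
$$
F(x)\ge g_k(x)\ge F(x)-\tau+\frac{\tau^2}{2\eta},
$$
so $\tau\le2\eta$ and $f_i(y_i)\ge F(x)-2\eta$. Adding the points $y_j=x$ for $j>k$ therefore does not change the value. This proves the claim.

Suppose now that every $x\in Q$ has a neighbourhood in $Q$ contained in some $U_k$ with $s_k\le BG(\|x\|)$. Put $L=2B^2(m+1)M^2/\eta$. By \eqref{hess}, $L\nabla^2d(x)\succeq(2s_k^2/\eta)\,\mathrm{Id}$, so $Ld-g_k$ is convex near $x$. Convexity is a local property, hence $g\in\Sm_L(Q)$. As $\eta$ is arbitrary, an error of at most $T\eta$ in this construction proves
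\begin{equation}\label{crit}
K(d,Q)\le4B^2(m+1)T.\tag{C.3}
\end{equation}

2) Let $Q=\R^n$. By \eqref{slope}, $\|\nabla f(x)\|\le G(\|x\|)$. Put $\ell_y(x)=f(y)+\langle\nabla f(y),x-y\rangle$, and let $j(y)$ be the least $j\ge1$ with $\|\nabla f(y)\|\le s_j$. Define
$$
f_0=\ell_0+4\eta,\qquad f_j=\sup\{\ell_y:\ j(y)=j\}\quad(j\ge1),
$$
omitting the indices for which the set is empty. Then $F=\max\{f,f_0\}$ lies between $f$ and $f+4\eta$. Hence $0\le f-(g-4\eta)\le\frac92\eta$.

Choose $r_0$ with $r_0G(r_0)=\eta$. For $\|x\|\le r_0$ we have
$$
f(x)-\ell_0(x)\le\langle\nabla f(x)-\nabla f(0),x\rangle\le2\eta.
$$
So this ball lies in $U_0$, which covers the points with $\|x\|<r_0$.

Let $r=\|x\|\ge r_0$. Suppose that $\ell_y(x')>f(x')-2\eta$ for some $x'$ with $\|x'\|\le2r$. Move from $x'$ by the distance $r$ in the direction of $\nabla f(y)$. Since $\ell_y\le f$, we get
$$
\|\nabla f(y)\|\le G(3r)+2\eta/r\le(3^{m/2}+2)G(r).
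$$
Thus the ball $\|x'\|\le2r$ lies in $U_k$ for the least $k$ with $s_k\ge(3^{m/2}+2)G(r)$. This proves \eqref{crit} with $B=2(3^{m/2}+2)$ and $T=9/2$.

3) Let $Q$ lie in the ball of radius $R$. Let $J$ be the least integer with $s_J>G(R)$, so that $J\le1+\frac12\log_2(P(R)/a_0)$. Define
$$
f_j(x)=\inf_{y\in Q}\{f(y)+s_j\|x-y\|\}-2j\eta,\quad0\le j\le J.
$$
On $Q$ we have $f_j\le f-2j\eta$. By \eqref{slope}, equality holds where $G(\|x\|)\le s_j$. Hence $f-2J\eta\le F\le f$ on $Q$, and $\{x\in Q:G(\|x\|)<s_k\}\subset U_k$. Taking the least such $k$ for each $x$, we get \eqref{crit} with $B=2$ and $T=2J+\frac12$.

4) For the lower bound, let $J\ge1$ be the largest integer with $P(2^{-J-1}R)\ge2a_0$, or $J=1$ if there is none. Then $P(R)\le2^{m(J+2)}\cdot2a_0$, so
$$
1+\log_2(P(R)/a_0)\le(3m+2)J.
$$
Put $z_j=2^{j-J-2}R$. For $1\le j<J$ we have $P(z_{j+1})\ge2P(z_j)-a_0\ge\frac32P(z_j)$.

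Write $x=(z,y)\in\R\times\R^J$ with $y_j=\sigma u_j/\sqrt{P(z_j)}$, and define
$$
Q=\Big\{0\le z\le\frac R2,\ \ |u_j|\le\min\Big\{1,\frac z{z_j}\Big\}\ \ \forall j\Big\},\qquad f=\sigma\sum_{j=1}^J\Big(|u_j|-\frac12\Big)_+.
$$
Here $\sigma$ is so small that $\|y\|\le z_1$ on $Q$. Thus $Q$ lies in the ball of radius $R$. The $j$-th term of $f$ vanishes near $x\in Q$ unless $z_j\le2z$, so
$$
\|\nabla f(x)\|^2\le\sum_{j:\,z_j\le2z}P(z_j)\le3P(2z)\le3\cdot2^mP(\|x\|).
$$
By \eqref{hess}, condition \eqref{RL} holds with $M^2=3\cdot2^m$.

Let $L=1/((m+1)2^{m+1}\sigma)$, $g\in\Sm_L(Q)$ and $0\le\rho\le\varepsilon$. Take independent random signs $\zeta_j$. Let $X_j$ and $Y_j$ be the points with $z=z_j$ and, respectively,
$$
u=(\zeta_1,\dots,\zeta_{j-1},0,\dots,0),\qquad u=(\zeta_1,\dots,\zeta_j,0,\dots,0).
$$
For the vector $h$ that increases $u_j$ by $1$, we have $\Delta_hf(X_j)=\sigma/2$. The segment $[X_j-h,X_j+h]$ lies in the ball of radius $2z_j$, so $\Delta_hd(X_j)\le(m+1)2^{m-1}\sigma^2$. By \eqref{second},
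$$
\E\rho(Y_j)\ge\E\rho(X_j)+\sigma/4.
$$
For fixed $u$ the function $\rho$ is concave and nonnegative in $z$ up to $z=R/2$. Hence, for $j<J$,
$$
\rho(X_{j+1})\ge\Big(1-\frac{z_j}{R/2-z_j}\Big)\rho(Y_j)\ge\rho(Y_j)-2^{j-J}\varepsilon.
$$
Summation gives $\varepsilon\ge J\sigma/4-\varepsilon$. Therefore $K(d,Q)\ge J/(24(m+1)4^m)$.
\end{proof}

\section*{Appendix D. The proof of Theorem \ref{thp}}

\begin{proof}
The function $d$ is $1$-strongly convex in the $p$-norm \cite{BCL}, so $2V(y,x)\ge\|y-x\|_p^2\ge\|y-x\|^2$.

1) Lemma \ref{two} gives $f(x)-f(0)\le M\sqrt{2d(x)}\le M'\|x\|$, where $M'=Mn^{1/p-1/2}/\sqrt{p-1}$. A convex function on $\R^n$ with this growth is $M'$-Lipschitz. Its Moreau envelope with $L$-Lipschitz gradient has error at most $M'^2/(2L)$. This envelope belongs to $\Sm_L(\R^n)$, since $d-\frac12\|\cdot\|^2$ is convex.

2) Write $x=(z+u,z-u)$ with $z,u\in\R^{n/2}$, and let $f(x)=\|u\|_1$. This function is Lipschitz in the $p$-norm with constant $M=\frac12n^{1-1/p}$, so \eqref{RL} holds. Let $g\in\Sm_L(\R^n)$ and $0\le\rho\le\varepsilon$. For fixed $u$ the function $g$ is convex and bounded in $z$. Hence $g$ and $\rho$ depend only on $u$.

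Suppose that $u_i=0$, and let $h$ increase $u_i$ by $\sigma=1/(4L)$. At $z=Te_i$ with $T>\sigma$,
$$
d(x\pm h)=\frac{\big(2\|u\|_p^p+(T+\sigma)^p+(T-\sigma)^p\big)^{2/p}}{2(p-1)}.
$$
By Taylor's formula, $\Delta_hd(x)\to2^{2/p-1}\sigma^2\le2\sigma^2$ as $T\to\infty$. So \eqref{second} gives $\Delta_h\rho\ge\sigma-2L\sigma^2=1/(8L)$. Starting from $u=0$, we can thus set the coordinates to $\pm\sigma$ one at a time, raising $\rho$ by at least $1/(8L)$ each time. Hence $\varepsilon\ge n/(16L)$ and $K(d,\R^n)\ge n/(8M^2)=\frac12n^{2/p-1}$.
\end{proof}

\section*{Appendix E. The proof of Theorem \ref{plane}}

\begin{proof}
1) Fix $\eta>0$. Let $\lambda(s)$ be the piecewise linear interpolant of $s^2/2$ with nodes $\eta\mathbb Z$, and put $r(s)=s^2/2-\lambda(s)$. Then $|r'|\le\eta/2$. Let $f_0(x)=\max\{x_1,x_2\}$ and
$$
d_1(x)=\tfrac12\|x\|^2-r(\min\{x_1,x_2\})+\eta|x_1-x_2|,\qquad d_0=d_1+\lambda(x_1)+\lambda(x_2).
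$$
For $x_1>x_2$ the function $d_1$ equals $x_1^2/2+\lambda(x_2)$ plus a linear function, and symmetrically for $x_2>x_1$. Suppose that a line with direction $v$ crosses the diagonal at $(s,s)$, where $s\notin\eta\mathbb Z$. There the derivative of $d_1$ along the line jumps by $(2\eta+r'(s))|v_1-v_2|$, and the coefficient lies in $[\eta,\frac52\eta]$. So $d_1$ is convex on almost all lines, and hence convex.

2) Let $V_0$ be the divergence of $d_0$. We claim that, for each $v$ and almost every $x$,
\begin{equation}\label{ae}
V_0(x+v,x)\ge\tfrac18\langle\nabla f_0(x),v\rangle^2.\tag{E.1}
\end{equation}
By symmetry assume $x_1>x_2$, so that the right side is $v_1^2/8$. There are three cases.

If $|v_1|\ge4\eta$, the term $\lambda(x_1)$ contributes at least $v_1^2/2-\eta|v_1|\ge v_1^2/4$.

If $|v_2|\ge|v_1|/2$, the second derivative of $s\mapsto d_1(x+sv)$ is at least $v_1^2/4$, which gives \eqref{ae}.

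Otherwise the jump at the diagonal is at least $\eta|v_1|/2\ge v_1^2/8$. Let $\tau$ be the time at which the segment crosses the diagonal, or $\tau=1$ if it does not. Then
$$
V_0(x+v,x)\ge v_1^2\int_0^\tau(1-s)\,ds+(1-\tau)\frac{v_1^2}8\ge\frac{v_1^2}8.
$$

Let $\chi$ be a product mollifier supported in $[-\gamma,\gamma]^2$, and put $f=f_0*\chi$ and $d=d_0*\chi+\gamma\|x\|^2$. The function $d$ is smooth and strongly convex. Averaging \eqref{ae} and using Jensen's inequality, we see that $f$ satisfies \eqref{RL} with $M=2$.

3) We estimate $H=\int_{[0,1]^2}\sqrt{\partial_{11}d\,\partial_{22}d}\,dx$ as $\gamma\to0$. Let $\lambda_\gamma$ be the mollification of $\lambda$. In the region $x_1>x_2+2\gamma$,
$$
\partial_{11}d=1+\lambda_\gamma''(x_1)+2\gamma,\qquad\partial_{22}d=2\lambda_\gamma''(x_2)+2\gamma.
$$
On $[0,1]$ the function $\lambda_\gamma''$ has bounded integral, and the measure of its support tends to $0$. Hence $\int_0^1\sqrt{\lambda_\gamma''}\to0$, and this region contributes $o(1)$ to $H$. So does the symmetric region.

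On the strip $|x_1-x_2|\le2\gamma$ we bound the integrand by $\frac12(\partial_{11}d+\partial_{22}d)$. By step 1, each of the measures $\partial_{11}d_0$ and $\partial_{22}d_0$ gives mass at most $\frac52\eta$ to the diagonal of the square. Therefore $H\le3\eta$ for small $\gamma$.

4) Let $L=1/(6\eta)$, $g\in\Sm_L(\R^2)$ and $0\le\rho\le\varepsilon$. The gradient of $g$ is locally Lipschitz, and $0\preceq\nabla^2g\preceq L\nabla^2d$ almost everywhere. Thus $|\partial_{12}g|\le L\sqrt{\partial_{11}d\,\partial_{22}d}$, and
$$
|g(0,0)+g(1,1)-g(0,1)-g(1,0)|\le LH\le\tfrac12.
$$
The same combination of the values of $f$ tends to $-1$ as $\gamma\to0$. For $\rho$ it is at most $2\varepsilon$ in absolute value. So $\varepsilon\ge1/5$ for small $\gamma$, and $K(d,\R^2)\ge1/(60\eta)$. Since $\eta$ is arbitrary, the theorem is proved.
\end{proof}

\end{document}
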